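# Online ICA Below the Cubic Barrier: Sharp Sample Complexity via the Kurtosis Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online independent component analysis (ICA) is attractive in high dimension because it stores a single vector, but it is expensive in samples. We show that the classical one-vector rules need about $d^3$ observations to find one of $d$ symmetric sources, whatever their stepsizes and smooth nonlinearities. We then show that this cost is usually avoidable. After one term involving the norm of the observation is added to the stochastic gradient update, $\tilde O(d^{9/4})$ observations suffice for sources with generic kurtoses, still with $O(d)$ memory and $O(d)$ work per observation. The exponent $9/4$ is optimal among one-vector rules. More generally, for every kurtosis spectrum bounded away from zero we determine the optimal sample complexity of such rules up to logarithmic factors. It is an explicit function of the spectrum, ranging from $d^2$ to $d^3$. The upper bound extends to data that have not been whitened, where unequal source powers give the same speedup even for identically distributed sources.

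## 1 Introduction

Stochastic gradient descent (SGD) is often the only practical way to fit a nonconvex model to a high-dimensional stream. Most of its samples are typically spent before it has found any signal. It is therefore important to know how long this search lasts and whether an equally cheap update can shorten it.

ICA is a basic test case. One observes $X=AY\in\mathbb R^d$, where $Y$ has independent non-Gaussian entries, and seeks a direction $u$ for which $u^\top X$ is one of those entries. Li, Wang and Liu [9] described kurtosis-based SGD for this problem by three diffusion limits, in fixed dimension and for sources with a common kurtosis. They found that the initial escape dominates the running time. Li and Jordan [8] proved that $\tilde O(d^4)$ samples suffice in the same setting. To our knowledge this is the best published guarantee from a random start with $d$ non-Gaussian sources and $O(d)$ memory. The theory of information exponents [2] suggests that the true cost of SGD is $d^3$. Batch methods, which use far more memory, succeed with about $d^2$ samples [1].

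This paper shows that the cost of the search is governed by how the kurtoses differ from one another. For whitened data we study the update

$$
u\leftarrow \Pi\{u+(\alpha\rho z+\beta z^3)X\},\qquad z=u^\top X,\qquad \rho=\frac{\|X\|^2-d}{\sqrt d},
\tag{1.1}
$$

where $\Pi u=u/\|u\|$. The algorithm of [8, 9] is the case $\alpha=0$. With suitable stepsizes, the iteration passes through three phases.

1. **Condensation.** The norm-weighted term moves the mass of $u$ onto the sources whose kurtoses are nearly extreme. Generically there are about $d^{3/4}$ of them.
2. **Symmetry breaking.** The cubic term selects one of these sources. Meanwhile the norm-weighted term removes the noise that enters the other directions, which permits a much larger $\beta$ than SGD can use.
3. **Convergence.** The cubic term alone reduces the angle to the selected source to $\tilde O(\sqrt{d/n})$.

**More related work.** Ge, Huang, Jin and Yuan [5] proved polynomial-time convergence of online ICA with injected noise. High-dimensional scaling limits appear in [6, 13].

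The norm-weighted term is Oja's iteration [10] for Cardoso's fourth-order blind identification matrix [3]. For a single non-Gaussian direction in Gaussian noise, Ricci, Bardone and Goldt [12] reach $d^2$ samples by smoothing the loss, following [4]. Joshi et al. [7] explain such gains through the norm of the input. With one direction the weighted matrix has an isolated eigenvalue. With $d$ sources its eigenvalues are typically $1/d$ apart, and they coincide under the assumptions of [8, 9].

Ren and Lee [11] use a quadratic term to find a subspace, and a higher-order term to find directions within it, in multi-index regression. Our first two phases share that idea, although here there is in general no separated subspace to find. The analysis of the second phase adapts the coordinate comparisons of [8]. Our lower bound builds on the balance between drift and noise in [2].

**Our contribution.** We define an explicit quantity $N_*$ from the kurtosis spectrum and prove three results.

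- Update (1.1) finds a source from $\tilde O(N_*)$ samples (Theorem 1).
- A variant does the same without whitening, still in $O(d)$ memory (Theorem 2).
- No one-vector rule improves on $N_*$ by more than logarithmic factors, even with adaptive stepsizes and nonlinearities. Rules that ignore $\|X\|$ need $\tilde\Omega(d^3)$ samples for every spectrum (Theorem 3).

For generic spectra, $N_*=\tilde\Theta(d^{9/4})$.

## 2 Background

The observations are independent copies of $X=AY$, with $A=(a_1,\dots,a_d)$. The matrix $A$ is orthogonal except in Lemma 1 and Theorem 2.

**Assumption 1.** The entries of $Y$ are independent and, for a constant $K$, satisfy:

1. $Y_j$ is symmetric and $\mathbb EY_j^2=1$;
2. $\|Y_j\|_{L^p}\le Kp$ for all $p\ge1$;
3. $\kappa_j=\mathbb EY_j^4-3$ obeys $|\kappa_j|\ge1/K$ and $\kappa_j+2\ge1/K$.

The last inequality is used only in the lower bound. The letters $c,C$ denote positive constants that depend only on $K$, and on $D$ in Section 4. The dimension is assumed sufficiently large.

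We work in the source coordinates $v=A^\top u$, so that $z=v^\top Y$.

**Lemma 1.** *For any $A$, with $G=A^\top A$,*

$$
\mathbb E[z^3Y_j]=3\|v\|^2v_j+\kappa_jv_j^3,\qquad
\mathbb E[(\|X\|^2-\operatorname{tr}G)\,zY_j]=2(Gv)_j+\kappa_j\|a_j\|^2v_j .
$$

Let $\lambda\in\mathbb R^d$ have bounded entries. List the gaps $\max_i\lambda_i-\lambda_j$ in increasing order as $0=\Delta_1\le\dots\le\Delta_d$, and define

$$
k=\max\{j:\ j\Delta_j\le\sqrt d\},\qquad s=\frac k{\sqrt d},\qquad
m=\sum_{j=1}^d\frac1{1+s\Delta_j},\qquad N(\lambda)=k^2m .
\tag{2.1}
$$

Here $k$ counts the sources that compete after condensation, and $m$ is the effective number of directions in which noise accumulates. Directly from (2.1),

$$
s\ge c,\qquad m\ge k/2,\qquad km\ge cd^{3/2},\qquad
s\Delta_j\le1\ \ (j\le k),\qquad s\Delta_j\ge\tfrac12\ \ (j>k).
\tag{2.2}
$$

In particular $cd^2\le N(\lambda)\le d^3$. Either edge of the spectrum can be used, so we set

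$$
N_*(\lambda)=\min\{N(\lambda),N(-\lambda)\}.
$$

**Remark.** In [9], the common value $|\kappa_j|$ is called the tensor gap and is compared with the eigengap in principal component analysis. We hold the tensor gap at constant order. The power of $d$ is then determined by the gaps $\Delta_j$, and identical kurtoses are the hardest case.

## 3 Global Convergence of the Markov Iteration

Given a sample budget $n$, put $L=(\log n)^{C_0}$ for a large constant $C_0$. Choose $\varepsilon=\pm1$ with $N(\varepsilon\lambda)=N_*(\lambda)$, and compute $k$ from $\varepsilon\lambda$. Let $\varsigma$ be the sign of the kurtosis of a source that maximizes $\varepsilon\lambda_j$. We run three phases of $T$ rounds each, with

$$
(\alpha,\beta)=
\begin{cases}
(\varepsilon Lk/T,\ 0)&\text{in Phase I},\\
(\varepsilon Lk/T,\ \varsigma L^6k/T)&\text{in Phase II},\\
(0,\ \varsigma L/T)&\text{in Phase III}.
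\end{cases}
\tag{3.1}
$$

The initial vector is uniform on the unit sphere.

**Theorem 1.** *Let $\lambda=\kappa$ and $n\ge L^{24}N_*(\kappa)$. Run (1.1) with schedule (3.1) and $T=n$. With probability at least $1-1/\log n$, there is an index $\ell$ such that*

$$
\tan^2\angle(u^{(3n)},a_\ell)\le L^6d/n .
$$

Whitening generally requires storing a $d\times d$ matrix. The next algorithm avoids it by solving a least-squares problem online.

Let $\hat\tau$ be the average of $\|X\|^2$ over $n$ preliminary samples, and redefine $\rho=(\|X\|^2-\hat\tau)/\sqrt d$. Take $T=\lceil L^7k\rceil$, $b=\lfloor n/T\rfloor$ and $\eta=(\log n)^2/b$. Each round reads $b$ samples with $u$ held fixed. Starting from $w_0=0$, it computes

$$
w_i=w_{i-1}+\eta\big(\alpha\rho_iz_i+\beta z_i^3-w_{i-1}^\top X_i\big)X_i,
\qquad
u\leftarrow\Pi\Big\{u+w_b-\frac{2\alpha}{b\sqrt d}\sum_{i=1}^bz_iX_i\Big\}.
\tag{3.2}
$$

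This uses $O(d)$ memory and $O(d)$ operations per sample.

**Theorem 2.** *Let $A$ have singular values in $[1/K,K]$, let $\lambda_j=\kappa_j\|a_j\|^2$, and let $n\ge L^{24}N_*(\lambda)$. Algorithm (3.2) with schedule (3.1) reads at most $4n$ samples. With probability at least $1-1/\log n$, its output satisfies, for some $\ell$,*

$$
\sum_{j\ne\ell}v_j^2/v_\ell^2\le L^6d/n .
\tag{3.3}
$$

Both theorems follow from a statement about a single recursion.

**Proposition 1.** *Suppose that $c\le|\lambda_j|,|\kappa_j|\le C$ and $\lambda_j\kappa_j>0$. Let $n\ge L^{24}N_*(\lambda)$ and $L^7k\le T\le n$, and use schedule (3.1). Let $v^{(t)}$ be an adapted process with $c\le\|v^{(t)}\|\le C$ and the following properties.*

1. *$v^{(0)}$ is proportional to a centered Gaussian vector whose covariance has eigenvalues in $[c,C]$.*
2. *Given $v^{(t)}=v$, the next iterate is proportional to the vector with entries*
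$$
\big(c_t+\alpha\lambda_j/\sqrt d+\beta\kappa_jv_j^2\big)v_j+\xi_{t,j}.
\tag{3.4}
$$
3. *The factor $c_t\in[1/2,2]$ is determined by the past, and is a deterministic constant during Phase I.*
4. *The $\xi_{t,j}$ are martingale differences bounded by $L(|\alpha|+|\beta|)\sqrt{T/n}$.*

*Then $v^{(3T)}$ satisfies (3.3) with probability at least $1-CL^{-1/2}$.*

**Remark.** The schedule depends on the spectrum only through $k$ and two signs. The proof is unchanged if $k$ is overestimated by a factor of at most two. Without any knowledge of the spectrum, $O(\log d)$ parallel copies therefore produce a list containing a correct output.

## 4 Lower Bound via Local Drift Analysis

### 4.1 One-Vector Rules

Fix a constant $D$. Call $\varphi\in C^3(\mathbb R^2)$ *admissible* if it has the following two properties:

- $\varphi$ and its partial derivatives up to order three are bounded by $D(1+|z|+|\rho|)^D$;
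- $\varphi^2$ has mean at least $1/D$ under the standard Gaussian law.

A *one-vector rule* starts uniformly on the sphere and iterates

$$
u\leftarrow\Pi\{u+\beta_t\varphi_t(z,\rho)X\}.
\tag{4.1}
$$

The number $\beta_t\in\mathbb R$ and the admissible function $\varphi_t$ may depend on all earlier data, and even on $A$. No bound is placed on $\beta_t$. For suitable $D$, this class contains (1.1), all polynomial updates of bounded degree, and the usual rules based on $z^3$, $\tanh z$ and $ze^{-z^2/2}$.

All these rules have the same form of drift.

**Lemma 2.** *Let $\|v\|=1$ and let $\varphi$ be admissible. Then $\mathbb E[\varphi(z,\rho)Y_j]=\theta_jv_j$, where*

$$
\theta_j=P_1+P_2\frac{\kappa_j+2}{\sqrt d}+O\Big(v_j^2+\frac1d\Big),
\qquad P_1=\mathbb E\,\partial_z\varphi,\quad P_2=\mathbb E\,\partial_z\partial_\rho\varphi .
$$

*If $\|v\|_\infty\le d^{-1/5}$, then also $\mathbb P(|\varphi(z,\rho)|\ge c)\ge c$.*

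### 4.2 Escape from the Uninformative Region

**Theorem 3.** *For every one-vector rule, with probability at least $1-1/d$,*

$$
\max_j\,(a_j^\top u^{(t)})^2\le\frac{(\log d)^C}{\sqrt d}
\qquad\text{for all }t\le\frac{N_*(\kappa)}{(\log d)^C}.
$$

*If the functions $\varphi_t$ do not depend on $\rho$, the same conclusion holds for all $t\le d^3/(\log d)^C$.*

The proof compares each squared coordinate with a geometric mean of block averages taken at the two edges of the spectrum. The weights are chosen so that the linear drifts nearly cancel. Noise inflates the block averages, and this limits the growth of the ratio at every stepsize.

## 5 Phase Analysis

Theorems 1 and 3 identify $N_*(\kappa)$ as the sample complexity of one-vector ICA, instance by instance. Evaluating (2.1) at one edge gives the following orders.

| Gaps from the edge | $k$ | $N$ |
|---|---|---|
| all zero | $d$ | $d^3$ |
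| $\Delta_j\asymp(j/d)^a$, $a>1$ | $d^{(2a+1)/(2a+2)}$ | $k^3$ |
| $\Delta_j\asymp j/d$ | $d^{3/4}$ | $d^{9/4}\log d$ |
| $\Delta_j\asymp(j/d)^a$, $0<a<1$ | $d^{(2a+1)/(2a+2)}$ | $kd^{3/2}$ |
| $P$ zeros, the others of order one | $P+\sqrt d$ | $d^2+Pd^{3/2}+P^3$ |

Suppose the $\kappa_j$ are drawn independently from a density that is bounded above and below on an interval. Chernoff's bound gives $\Delta_j\asymp j/d$ at both edges for all $j\ge(\log d)^2$, with probability tending to one. The smaller indices contribute at most $(\log d)^2$ to $m$. This proves the following.

**Corollary 1.** *For such kurtoses, with probability tending to one, the optimal sample complexity of one-vector rules is $\tilde\Theta(d^{9/4})$, while rules that ignore $\|X\|$ need $\tilde\Omega(d^3)$ samples. If instead the sources are identically distributed and the powers $\|a_j\|^2$ are drawn in this way, Theorem 2 gives the upper bound $\tilde O(d^{9/4})$.*

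The exponent can be read off the phases. The following account omits logarithms and is only an explanation; the proof is in Appendix A.

**Phase I (Condensation).** Coordinate $j$ contracts at rate $\alpha j/d^{3/2}$ and receives noise of variance $\alpha^2$ per step. The total mass carried by noise is therefore about $\alpha d^{3/2}$, which allows $\alpha\approx d^{-3/2}$. After $n$ steps, about $k\approx d^3/n$ coordinates survive.

**Phase II (Symmetry breaking).** As long as this contraction stays on, the cubic term can also use $\beta\approx d^{-3/2}$. Without it, a random start would require $\beta\approx d^{-2}$. The leading coordinate has mass about $1/k$, so it takes over in $k/\beta\approx kd^{3/2}$ steps. Balancing the two phases gives $k=d^{3/4}$ and $n=d^{9/4}$.

**Phase III (Convergence).** Near a source, the cubic term contracts every other coordinate at rate $\beta$. The choice $\beta\approx1/n$ leaves squared error $d/n$.

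## 6 Summary and discussions

The $d^3$ cost of classical online ICA is unavoidable for one-vector rules when the kurtoses coincide. For generic sources, one additional scalar per observation reduces it to $d^{9/4}$, for a total of $\tilde O(d^{13/4})$ operations. Theorem 2 also shows that whitening can discard information that helps a small-memory algorithm, because it equalizes the source powers.

Two limits should be stated. The lower bound covers rules of the form (4.1), not all algorithms with $O(d)$ memory. The upper bounds recover one source near an edge of the spectrum, and we do not determine the cost of recovering a prescribed source in its interior.

## A Detailed Proofs in Sections 2 and 3

The proofs use three elementary probability facts, Lemmas 3–5, which are stated and proved in Appendix C.

### A.1 Proof of Lemma 1

By independence,

$$
\mathbb E[Y_aY_bY_cY_j]=\delta_{ab}\delta_{cj}+\delta_{ac}\delta_{bj}+\delta_{aj}\delta_{bc}+\kappa_j\mathbf 1\{a=b=c=j\}.
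$$

Sum this identity against $v_av_bv_c$ and against $G_{ab}v_c$, and use $\|X\|^2=Y^\top GY$. ∎

### A.2 Proof of Proposition 1

Replace $(\lambda,\alpha)$ by $(\varepsilon\lambda,\varepsilon\alpha)$, so that $\alpha\ge0$, and order the coordinates so that $\Delta_j=\lambda_1-\lambda_j$. Two coordinates with the same sign of $\lambda_j$ still have the same sign of $\kappa_j$.

In Phases I and II, the noise is bounded by $\sigma=2L^7k/\sqrt{Tn}$. Set

$$
Q=\sigma^2Tm=4L^{14}N_*/n\le L^{-9},\qquad \omega=3(\log n)/T,\qquad\gamma=L^{-2}.
$$

Since $T\ge L^7k$, every multiplier in parentheses in (3.4) lies in $[1/4,4]$.

In each phase we restart the clock and fix a reference coordinate. We follow a vector $y(t)$ proportional to $v^{(t)}$, scaled so that the reference coordinate has multiplier one. Thus

$$
y_j(t+1)=q_j(t)y_j(t)+\zeta_j(t),\qquad|\zeta_j(t)|\le C\sigma\|y(t)\|,
\tag{A.1}
$$

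where $q_j(t)>0$ is the ratio of the $j$th multiplier to the reference multiplier, and $\zeta_j(t)$ is a martingale difference. Write

$$
y_j(t)=y_j(0)\prod_{i<t}q_j(i)+e_j(t).
$$

We repeatedly use the following stopping argument. Impose bounds on $y$, and set the multipliers and noise in the recursion for $e_j$ to zero after the first violation. Lemma 4 with $x=10\log n$ then bounds every $e_j(t)$, up to and including that violation, outside an event of probability at most $n^{-5}$. If these estimates imply the imposed bounds, no violation occurs. Factors $C\log n$ are absorbed into $L$.

**Phase I.** Take coordinate $1$ as the reference, and let $y(0)$ be the initial Gaussian vector. The $q_j$ are deterministic, with

$$
1-q_j\asymp Ls\Delta_j/T .
$$

Outside an event of probability $CL^{-1/2}$,

$$
\max_jy_j(0)^2\le L,\qquad y_1(0)^2\ge1/L .
\tag{A.2}
$$

Define the deterministic sequences

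$$
F_t=\sum_jq_j^{2t},\qquad E_t=2LF_t+L\sigma^2\sum_{i<t}F_{t-1-i}E_i .
$$

Impose $\|y(t)\|^2\le E_t$. Lemma 4 gives

$$
e_j(t)^2\le\frac L2\,\sigma^2\sum_{i<t}q_j^{2(t-1-i)}E_i .
$$

Together with (A.2), this implies the imposed bound.

We have $\sum_{t\le T}F_t\le CTm$. Summing the recursion for $E_t$ and using $CLQ\le1/2$ gives $\sum_{t\le T}E_t\le CLTm$. Hence

$$
\max_je_j(T)^2\le CL^2Q\le CL^{-7}.
\tag{A.3}
$$

We next prove by induction that

$$
E_t\le8L(k+de^{-\omega t}).
\tag{A.4}
$$

For $j>k$, (2.2) gives $1-q_j\ge cL/T\ge2\omega$. Therefore $F_t\le k+de^{-\omega t}$, and

$$
L\sigma^2\sum_{j>k}\sum_{t\ge0}q_j^{2t}e^{\omega(t+1)}\le CLQ\le\tfrac14 .
$$

By the induction hypothesis, the coordinates $j>k$ contribute at most $2L(k+de^{-\omega t})$ to the convolution defining $E_t$. The coordinates $j\le k$ contribute at most $L\sigma^2k\sum_iE_i\le k$. This proves (A.4). In particular, $\|y(T)\|^2\le9Lk$.

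**The leading coordinate.** Put $p_j=|\kappa_j|^{1/2}q_j^T|y_j(0)|$, and let $\ell$ maximize $p_j$. By (A.2), $p_\ell\ge p_1\ge cL^{-1/2}$. It follows that $q_\ell^T\ge c/L$, and so

$$
Ls\Delta_\ell\le C\log L .
\tag{A.5}
$$

Thus $\Delta_\ell=o(1)$, and $\kappa_\ell$ has sign $\varsigma$.

We claim that, outside an event of probability $C/L$,

$$
p_j\le(1-\gamma)p_\ell\qquad\text{for all }j\ne\ell .
\tag{A.6}
$$

Fix $j$ and condition on the other entries of $y(0)$. Then $y_j(0)$ is Gaussian with variance in $[c,C]$. Except with probability $n^{-5}$, all these conditional means, and all entries of $y(0)$, are at most $\sqrt L$ in absolute value.

Let $x_j$ be the value that $|y_j(0)|$ must exceed for $j$ to lead. If $j$ leads and (A.6) fails, then $x_j\le\sqrt L$ and $|y_j(0)|\in[x_j,x_j+2\gamma\sqrt L]$. The conditional density of $|y_j(0)|$ varies by a bounded factor on $[x_j,x_j+L^{-1/2}]$. So this event has conditional probability at most $C\gamma L$ times the conditional probability that $j$ leads. Taking expectations and summing over $j$ proves (A.6).

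Now rescale $y(T)$ so that its $\ell$th entry is $1$, and put $M=L^3k$. By (A.3), (A.4) and (A.6),

$$
\|y\|^2\le M/4,\qquad|\kappa_j|^{1/2}|y_j|\le(1-\gamma/2)|\kappa_\ell|^{1/2}\quad(j\ne\ell).
\tag{A.7}
$$

**Phase II.** Take $\ell$ as the reference, and let $M_t=2+Me^{-\omega t}$. Impose

$$
|y_\ell(t)-1|\le\gamma/8,\qquad
|\kappa_j|^{1/2}|y_j(t)|\le(1-\gamma/4)|\kappa_\ell|^{1/2}\ \ (j\ne\ell),\qquad
\|y(t)\|^2\le M_t .
\tag{A.8}
$$

Under these bounds,

$$
\beta(\kappa_\ell v_\ell^2-\kappa_jv_j^2)\ge c|\beta|\gamma/M=cL/T .
$$

By (A.5), we also have $\alpha(\lambda_\ell-\lambda_j)/\sqrt d\ge(Ls\Delta_j-C\log L)/T$. Consequently

$$
0<q_j(t)\le1-c(L+s\Delta_j)/T\qquad(j\ne\ell).
$$

Since $M_i\le M_te^{\omega(t-i)}$ for $i\le t$, Lemma 4 gives

$$
e_j(t)^2\le\frac{L\sigma^2TM_t}{1+s\Delta_j}\quad(j\ne\ell),\qquad e_\ell(t)^2\le L\sigma^2TM_0 .
$$

Because $m\ge k/2$, each of these is at most $CL^4Q=o(\gamma^2)$. With (A.7), this proves the first two bounds in (A.8). Moreover,

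$$
\sum_{j\ne\ell}y_j(t)^2\le\tfrac12Me^{-\omega t}+2LQM_t,
$$

which proves the third. At $t=T$, the right side is at most $L^{-7}$.

**Phase III.** Rescale again so that $y_\ell=1$. Now (A.1) holds with $\sigma=L^2/\sqrt{Tn}$. Impose $|y_\ell-1|\le1/4$ and $\sum_{j\ne\ell}y_j^2\le1/L$.

Then $0<q_j(t)\le1-cL/T$ for $j\ne\ell$. Lemma 4 gives $e_j(t)^2\le L\sigma^2T=L^5/n$ for every $j$, so the imposed bounds persist. At the end,

$$
\sum_{j\ne\ell}y_j(T)^2\le e^{-cL}+2L^5d/n,
$$

which implies (3.3). ∎

### A.3 Proof of Theorem 1

Put $g=\alpha\rho z+\beta z^3$. By Lemma 1, the update has the form (3.4) with

$$
c_t=1+2\alpha/\sqrt d+3\beta,\qquad\xi_{t,j}=gY_j-\mathbb E[gY_j\mid\text{past}].
$$

By Lemma 3 and Hölder's inequality, the conditional $L^p$ norm of $\xi_{t,j}$ is at most $p^C(|\alpha|+|\beta|)$.

Apply Lemma 5 conditionally to each coordinate in each round. This produces a process that satisfies the hypotheses of Proposition 1 with $T=n$. It agrees with the algorithm except with probability $3nd\cdot n^{-10}$. Since $A$ is orthogonal, (3.3) is the stated bound on the angle. ∎

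### A.4 Proof of Theorem 2

Let $\Sigma=AA^\top$. By Chebyshev's inequality, $|\hat\tau-\operatorname{tr}\Sigma|\le\sqrt d$ except with probability $C/n$. Condition on such a value of $\hat\tau$.

Consider one round, conditionally on the past. Put $g=\alpha\rho z+\beta z^3$, $a=|\alpha|+|\beta|$ and $w^*=\Sigma^{-1}\mathbb E[gX]$. Then $\|w^*\|\le Ca$ and $A^\top w^*=\mathbb E[gY]$.

Let $\zeta_i$ be $(g_i-w_{i-1}^\top X_i)X_i$ minus its conditional mean. Solving the recursion in (3.2) gives

$$
w_r=w^*-(I-\eta\Sigma)^rw^*+Z_r,\qquad Z_r=\eta\sum_{i\le r}(I-\eta\Sigma)^{r-i}\zeta_i .
$$

Replace $\zeta_i$ by zero after the first time $\|Z_r\|>a$. Before that time $\|w_r\|\le Ca$. For every fixed unit vector $f$, Lemma 3 and (C.1) therefore give

$$
\|f^\top Z_r\|_{L^p}\le p^C\eta\sqrt b\,a=p^C(\log n)^2a/\sqrt b .
$$

By (2.2), $b\ge cL^{17}d^{3/2}$. Take $p=\log n$ and a union bound over coordinates and times. It follows that no replacement occurs, except with probability $n^{-10}$.

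The bias $(I-\eta\Sigma)^bw^*$ has norm at most $Ca\,e^{-c(\log n)^2}$. After multiplication by $A^\top$, the subtracted term in (3.2) has mean $2\alpha Gv/\sqrt d$, and its coordinates fluctuate by at most $p^Ca/\sqrt b$ in $L^p$. This mean cancels the nondiagonal term in Lemma 1.

The round thus has the form (3.4), with $\lambda_j=\kappa_j\|a_j\|^2$ and

$$
c_t=1+\alpha(\operatorname{tr}\Sigma-\hat\tau)/\sqrt d+3\beta\|v\|^2 .
$$

Since $b\ge n/(2T)$, Lemma 5 converts the errors, including the bias, into martingale differences with the required bound. Finally, $\|v\|\asymp1$, and $v^{(0)}$ is proportional to an $\mathcal N(0,G)$ vector. Proposition 1 applies. ∎

## B Detailed Proofs in Section 4

### B.1 Proof of Lemma 2

Write $z=z'+v_jY_j$ and $\rho=\rho'+(Y_j^2-1)/\sqrt d$, where $(z',\rho')$ is independent of $Y_j$. Changing the sign of $Y_j$ preserves $\rho$. Taylor's formula, symmetry and Lemma 3 give

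$$
\mathbb E[\varphi Y_j]=v_j\,\mathbb E[Y_j^2\partial_z\varphi(z',\rho)]+O(|v_j|^3),
\qquad
\mathbb E\,\partial_z\varphi(z',\rho)=P_1+O(v_j^2).
$$

Expanding in the second argument gives

$$
\mathbb E[(Y_j^2-1)\partial_z\varphi(z',\rho)]
=\frac{\kappa_j+2}{\sqrt d}\,\mathbb E\,\partial_z\partial_\rho\varphi(z',\rho')+O(1/d).
$$

The last expectation is $P_2+O(|v_j|+d^{-1/2})$. Combining these identities proves the expansion.

For the second claim, admissibility provides a disc of radius $c$, inside a fixed bounded set, on which $|\varphi|\ge c$. The pair $(z,\rho)$ is a sum of independent centered vectors. Its covariance is diagonal with entries in $[c,C]$, and the third absolute moments of the summands total $O(\|v\|_\infty+d^{-1/2})$. By the two-dimensional Berry–Esseen theorem, the disc has probability at least $c$. ∎

### B.2 Proof of Theorem 3

In this proof $L=(\log d)^{C_0}$. Subscripts $+$ and $-$ denote the quantities (2.1) for $\kappa$ and $-\kappa$.

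**Step 1: the comparison ratios.** At each edge, choose $k'\ge k$ to maximize $j/(1+s\Delta_j)$ over $j\ge k$, and set

$$
\chi=\frac1{2(1+s\Delta_{k'})}.
$$

Then $1/(1+s\Delta_j)\le4\chi k'/j$ for every $j$. Hence

$$
\chi k'\ge cm/\log d,\qquad(1-\chi)\Delta_k+\chi\Delta_{k'}\le2/s .
\tag{B.1}
$$

Each edge supplies two blocks of indices: its nearest $k$ coordinates and its nearest $k'$ coordinates. All four blocks have size at least $c\sqrt d$.

Fix a coordinate $i$. Write $\kappa_i=\vartheta_i\kappa_{\max}+(1-\vartheta_i)\kappa_{\min}$, with $\vartheta_i=1$ if the spectrum is constant. Give the four blocks $B$ the weights $w_B$ equal to

$$
\vartheta_i(1-\chi_+),\qquad\vartheta_i\chi_+,\qquad(1-\vartheta_i)(1-\chi_-),\qquad(1-\vartheta_i)\chi_- .
$$

These weights sum to one. Define

$$
\mu_B=\frac{\|v_B\|^2}{|B|},\qquad H_i=\prod_B\mu_B^{w_B},\qquad R_i=\frac{v_i^2}{H_i},
\qquad h_i=\frac{\vartheta_i}{k_+}+\frac{1-\vartheta_i}{k_-}.
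$$

The ratio $R_i$ is invariant under scaling of $v$, so the projection $\Pi$ does not affect it. For unit $v$, we have $\mu_B\le1/|B|$ and therefore $H_i\le h_i\le C/\sqrt d$. It suffices to show that

$$
\max_jR_j\le4L^{10}
\tag{B.2}
$$

persists up to time $N_*/L^{23}$. By Gaussian concentration, initially $\max_jR_j\le L$ except with probability $d^{-2}$.

**Step 2: cancellation of the drift.** Assume (B.2), and put $\bar\theta_B=\sum_{j\in B}\theta_jv_j^2/\|v_B\|^2$. We claim that

$$
\Big|\theta_i-\sum_Bw_B\bar\theta_B\Big|\le CL^{10}h_i .
\tag{B.3}
$$

Let $\delta_j=\kappa_{\max}-\kappa_j$. Either $k_-=d$, or $k_-(\kappa_{\max}-\kappa_{\min})\ge\sqrt d/2$. In both cases

$$
h_j\le2/k_++2\delta_j/\sqrt d .
$$

Put $\theta_+=P_1+P_2(\kappa_{\max}+2)/\sqrt d$, and define $\theta_-$ in the same way from $\kappa_{\min}$. Since $v_j^2\le4L^{10}h_j$, Lemma 2 gives

$$
|\theta_j-\theta_+|\le CL^{10}\big(1/k_++\delta_j/\sqrt d\big).
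$$

By (B.1), the average of $\bar\theta_B$ over the two upper blocks, with weights $1-\chi_+$ and $\chi_+$, is $\theta_++O(L^{10}/k_+)$. The same argument applies at the lower edge. Finally, Lemma 2 gives

$$
\theta_i=\vartheta_i\theta_++(1-\vartheta_i)\theta_-+O(L^{10}h_i).
$$

This proves (B.3).

**Step 3: bounds for one update.** Condition on the past and assume (B.2). Write the unnormalized update as $v'=v+gY$, with $g=\beta\varphi(z,\rho)$. Primes denote values after the update. Put

$$
x_B=\frac g{\sqrt{\mu_B}},\qquad\zeta_B=\frac{v_B^\top Y_B}{\|v_B\|},\qquad\nu_B=\frac{\|Y_B\|^2}{|B|}.
$$

Call the step *good* if $|\varphi|$, all $|Y_j|$ and all $|\zeta_B|$ are at most $L$, and all $\nu_B$ lie in $[1/2,2]$. By Lemma 3, this fails with probability at most $d^{-30}$. On a good step,

$$
\frac{\mu_B'}{\mu_B}=1+\frac{2x_B\zeta_B}{\sqrt{|B|}}+x_B^2\nu_B
\ge\Big(1+\frac{x_B^2}4\Big)\Big(1-\frac{4L^2}{|B|}\Big).
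\tag{B.4}
$$

If in addition $|x_B|\le1$, expanding the logarithm around $1+x_B^2\nu_B$ gives

$$
\log\frac{\mu_B'}{\mu_B}\ge\frac{2x_B\zeta_B}{\sqrt{|B|}}+\frac{x_B^2}4 .
\tag{B.5}
$$

Convexity of $t\mapsto\log(1+e^t)$ implies that, for every $x\ge0$,

$$
\sum_Bw_B\log(1+x/\mu_B)\ge\log(1+x/H_i).
\tag{B.6}
$$

Set $J=\prod_B(1+x_B^2/4)^{w_B}$, so that $J\ge1+g^2/(4H_i)$. From (B.4) and $|v_i'|\le|v_i|+L|g|$,

$$
\sqrt{R_i'}\le\big(1+CL^2/\sqrt d\big)\big(\sqrt{R_i/J}+2L\big).
\tag{B.7}
$$

**Step 4: a moment inequality.** We show that if (B.2) holds and $R_i\ge L^{10}$, then

$$
\mathbb E\big[(R_i'/R_i)^L;\ \text{good}\big]\le1+CL^{22}/N_* .
\tag{B.8}
$$

Let

$$
\Gamma=\sum_Bw_B\log(1+\beta^2/\mu_B).
$$

Let $\mathcal E$ be the event that the step is good and $|\varphi|\ge c$. By Lemma 2, $\mathbb P(\mathcal E)\ge c$. On $\mathcal E$ we have $\log J\ge c\Gamma$.

*Case $\Gamma\ge L^{-3}$.* By (B.7), $(R_i'/R_i)^L\le1+CL^{-3}$ on every good step. On $\mathcal E$ it is at most $1-cL^{-2}$. The expectation in (B.8) is therefore at most one.

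*Case $\Gamma<L^{-3}$.* By (B.6), $\beta^2\le2\Gamma H_i$. Hence

$$
|\beta|\le Cd^{-1/4},\qquad\beta^2/v_i^2\le2\Gamma L^{-10}.
$$Call a block *slow* if $L|\beta|\le\sqrt{\mu_B}$. The other blocks have total weight at most $2L^2\Gamma$. Use (B.5) for the slow blocks, (B.4) for the others, and $\log(1+t)\le t$ for the numerator of $R_i$. On a good step this gives

$$
\log\frac{R_i'}{R_i}\le\Xi+o(\Gamma)-c\Gamma\mathbf 1_{\mathcal E},
\qquad
\Xi=\frac{2gY_i}{v_i}-\sum_{B\text{ slow}}w_B\frac{2x_B\zeta_B}{\sqrt{|B|}} .
$$

Here and below, $o(\Gamma)$ is uniform as $d\to\infty$.

For slow blocks, $\beta^2/\mu_B\le2\log(1+\beta^2/\mu_B)$. Thus $\mathbb E\,\Xi^2\le C\Gamma L^{-10}$, and $|\Xi|\le L^{-4}$ on a good step. The $\theta_j$ are bounded, so (B.3) yields

$$
\mathbb E\,\Xi=2\beta\Big(\theta_i-\sum_{B\text{ slow}}w_B\bar\theta_B\Big)
\le CL^{10}|\beta|h_i+C|\beta|L^2\Gamma
=CL^{10}|\beta|h_i+o(\Gamma).
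$$

Restricting to good steps changes this mean by at most $d^{-15}$. Applying $e^t\le1+t+t^2$ for $|t|\le1$, we obtain

$$
\mathbb E\big[(R_i'/R_i)^L;\ \text{good}\big]\le1+L\big(CL^{10}|\beta|h_i-c\Gamma\big)+d^{-10}.
\tag{B.9}
$$

If $|\beta|>d^{-1/2}$, then $\beta^2/\mu_B\ge\beta^2|B|\ge c|\beta|$ for every block. So $\Gamma\ge c|\beta|$, and the bracket in (B.9) is negative.

If $|\beta|\le d^{-1/2}$, then $\beta^2|B|\le1$, and (B.1) gives

$$
\Gamma\ge\frac{c\beta^2\bar m}{\log d},\qquad\bar m=\vartheta_im_++(1-\vartheta_i)m_- .
$$

Maximizing over $\beta$ bounds the bracket by $CL^{21}h_i^2/\bar m$. By Cauchy–Schwarz,

$$
\frac{h_i^2}{\bar m}\le\frac{\vartheta_i}{k_+^2m_+}+\frac{1-\vartheta_i}{k_-^2m_-}\le\frac1{N_*}.
$$

Since $N_*\le d^3$, this proves (B.8).

**Step 5: excursions.** Suppose that all steps are good and that $R_i$ is the first ratio to violate (B.2). Consider its last entry into $[L^{10},\infty)$ before the violation. By (B.7), its value at entry is at most $2L^{10}$.

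Fix $i$ and an entry time. Set $R_i^L$ to zero after a step that is not good, and stop it when $R_i<L^{10}$ or (B.2) fails. By (B.8), its expectation at most doubles during $N_*/L^{23}$ steps. The excursion therefore reaches $4L^{10}$ with probability at most $2^{1-L}$.

A union bound over the at most $d^4$ pairs of coordinates and entry times, and over the steps that are not good, proves the first assertion.

If $\varphi_t$ does not depend on $\rho$, then $P_2=0$ in Lemma 2. Use the single block $\{1,\dots,d\}$, with $h_i=1/d$ and $\bar m=d$. Then (B.3) is immediate, and Steps 3–5 hold with $d^3$ in place of $N_*$. ∎

## C Proof of Auxiliary Results

We use the following consequence of Burkholder's inequality. For martingale differences $\xi_i$ and $p\ge2$,

$$
\Big\|\sum_i\xi_i\Big\|_{L^p}\le p\Big(\sum_i\|\xi_i\|_{L^p}^2\Big)^{1/2}.
\tag{C.1}
$$

**Lemma 3.** *For $p\ge2$, $f\in\mathbb R^d$ and symmetric $G$,*

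$$
\|f^\top Y\|_{L^p}\le p^C\|f\|,\qquad\|Y^\top GY-\operatorname{tr}G\|_{L^p}\le p^C\|G\|_F .
$$

*Proof.* The first bound follows from (C.1) and Assumption 1. For the second, apply (C.1) to the martingale differences $G_{jj}(Y_j^2-1)+2Y_j\sum_{i<j}G_{ij}Y_i$, and use the first bound. ∎

**Lemma 4.** *Let $e_0=0$ and $e_{t+1}=q_te_t+\zeta_t$. Suppose that $q_t$ is determined by the past with $|q_t|\le q$, and that $\zeta_t$ is a martingale difference with $|\zeta_t|\le\sigma_t$, where $q$ and $\sigma_t$ are deterministic. Then*

$$
\mathbb P\Big(e_t^2>2x\sum_{i<t}q^{2(t-1-i)}\sigma_i^2\Big)\le2e^{-x}.
$$

*Proof.* Hoeffding's lemma and the monotonicity of $\cosh$ on $[0,\infty)$ give

$$
\mathbb E\cosh(\theta e_{t+1})\le e^{\theta^2\sigma_t^2/2}\,\mathbb E\cosh(\theta qe_t).
$$

Iterate this inequality, apply Markov's inequality, and optimize over $\theta$. ∎

**Lemma 5.** *Let $p=\log n\ge2$. Suppose that $\|\xi\|_{L^p}\le e^{-30}\sigma$ and $|\mathbb E\xi|\le n^{-15}\sigma$. On an enlarged probability space there is a variable $\tilde\xi$ with $\mathbb E\tilde\xi=0$, $|\tilde\xi|\le\sigma$ and $\mathbb P(\tilde\xi\ne\xi)\le n^{-10}$.*

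*Proof.* Markov's inequality gives $\mathbb P(|\xi|>\sigma)\le n^{-30}$. By Cauchy–Schwarz, the mean $\mu$ of $\xi\mathbf 1\{|\xi|\le\sigma\}$ satisfies $|\mu|\le2n^{-15}\sigma$. With probability $|\mu|/(\sigma+|\mu|)$, independently of $\xi$, replace this truncated variable by $-\sigma\operatorname{sign}\mu$. The resulting variable has all three properties. ∎
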